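# Two-sided evaluations of the underfitting and overfitting sets of order selection criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guyon and Yao showed that a penalized contrast with rate $c_n$ can select a wrong model only if a sample statistic leaves a certain ball. We determine how far the statistic has to move, distance being measured by a general gauge. Suppose that the number of candidate coordinates is fixed and that the contrast and the gauge are smooth and non-degenerate at the relevant points. Then, up to terms of smaller order as $c_n/n\to0$, underfitting begins at the level $J_*-\beta\sqrt{c_n/n}$ and overfitting at the level $c_n/(\lambda n)$. We identify the three constants. For convex contrasts, we also give an explicit outer evaluation which holds for every $n$ and needs no smoothness.

If moreover $c_n\to\infty$ and the Laplace transform of the statistic is suitably controlled, the underfitting probability is $\exp\{-nJ_*+(\beta+o(1))\sqrt{nc_n}\}$. Both terms are optimal, among all rules with the same error guarantee on the submodels, in two cases: canonical exponential families under a compactness condition, and Gaussian CAR fields in dimension one or two with a suitably tapered Whittle contrast. Without a taper, Whittle's criterion for autoregressions can miss the optimal exponent by an arbitrarily large factor.

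## 1 Introduction and notations

Let $U_n$ be a contrast computed from $n$ observations and defined on an open Euclidean set $\Theta$. Among the coordinates of $\theta\in\Theta$, there are $m$ which are subject to selection. They are indexed by a set $M$. Any other coordinate, such as a variance, is always estimated. For $P\subseteq M$, the set $\Theta_P=\{\theta\in\Theta:\theta_i=0\text{ for }i\in M\setminus P\}$ is assumed non-empty. The support of $\theta$ is $\{i\in M:\theta_i\ne0\}$, and $P_0$ is the support of the true parameter $\theta_0$.

Given a rate $c_n>0$, put $t_n=c_n/n$ and select

$$\hat P_n\in\operatorname*{Argmin}_{P\subseteq M}\Big\{\inf_{\Theta_P}U_n+t_n|P|\Big\},\tag{1}$$

with ties broken arbitrarily. The underfitting and overfitting sets are

$$M_n^-=\{\hat P_n\not\supseteq P_0\},\qquad M_n^+=\{\hat P_n\supsetneq P_0\}.$$

Suppose that $U_n(\theta)=U(\theta,T_n)$, where the statistic $T_n$ has a central value $\gamma_0$. Under identifiability and smoothness conditions, Guyon and Yao [10, Theorems 1 and 2] found positive constants $\delta_0^\pm$ such that, for small $t_n$,

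$$M_n^-\subseteq\{\|T_n-\gamma_0\|\ge\delta_0^-\},\qquad M_n^+\subseteq\{\|T_n-\gamma_0\|\ge\delta_0^+\sqrt{t_n}\}.\tag{2}$$

These evaluations use no stochastic property of the data. They are one-sided, however, and their constants are not optimal.

Our aim is to obtain evaluations of the same analytic nature which cannot be improved. We replace the norm by a gauge $J$. Under the hypotheses of [10], Theorem 1 raises the underfitting level and gives the best overfitting constant. If the contrast is also smooth and non-degenerate at the nearest underfitting points, it shows that $M_n^-$ begins at the level

$$J_*-\beta\sqrt{t_n}+o(\sqrt{t_n}).$$

The constant $\beta$ comes from a finite quadratic selection problem, in which the coordinates outside $P_0$ may take part. For convex contrasts, Theorem 2 gives an explicit outer evaluation for every value of $t_n$. It recovers both $J_*$ and $\beta$ for the canonical likelihood-type contrasts of Section 3.2.

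When $J$ is the rate function of $T_n$, nothing is lost in passing to probabilities. Assume the above smoothness, a condition on the Laplace transform of $T_n$, and that $c_n\to\infty$ and $t_n\to0$. Then

$$\log\mathbb P_0(M_n^-)=-nJ_*+(\beta+o(1))\sqrt{nc_n},\qquad \log\mathbb P_0(M_n^+)=-(\lambda^{-1}+o(1))\,c_n.\tag{3}$$

The closest earlier results concern leading terms. Haughton [11] studied the errors of selection in exponential families. Keribin and Haughton [13] applied large and moderate deviation principles to regular likelihoods, and Chambaz [3] treated general nested i.i.d. models. Optimal underestimation exponents for Markov and hidden Markov orders are obtained in [7, 9]. Fuh and Pang [8] recently considered nested general hidden Markov models. For Gaussian autoregressions, Boucheron and Gassiat [2] proved that the exponents are non-trivial and exhibited situations where they are optimal.

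For two simple hypotheses, a correction to Stein's exponent of the kind appearing in (3) is classical; see [12, 16, 17]. To our knowledge, it had not been determined for subset selection by a general contrast, either for the set $M_n^-$ or for its probability. This is our main contribution. The overfitting constant follows from the usual quadratic approximation [4], and we include it in order to treat both inclusions in (2).

Section 2 contains the two main theorems. Section 3 specializes them to regressions, likelihood-type contrasts and Whittle's contrast. Section 4 establishes (3), compares it with what an arbitrary rule can achieve, and shows the effect of tapering in Gaussian models. The longer proofs of Sections 3 and 4 are in the appendices.

## 2 Two-sided evaluation of the sets $M_n^-$ and $M_n^+$

A prime denotes transposition, $\|x\|_H^2=x'Hx$, and $B(\gamma;r)$ is an open Euclidean ball. The infimum of the empty set is $+\infty$. We use three basic assumptions.

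**(A1) Factorization.** $U_n(\theta)=U(\theta,T_n)$ with $T_n\in\mathbb R^k$. The functions $\sigma_P(\gamma)=\inf_{\Theta_P}U(\cdot,\gamma)$ are finite and continuous on an open set $V\ni\gamma_0$.

**(A2) Identifiability.** $\sigma_P(\gamma_0)=\sigma_M(\gamma_0)$ if and only if $P\supseteq P_0$.

**(A3) Gauge.** The function $J:\mathbb R^k\to[0,\infty]$ vanishes at $\gamma_0$ and nowhere else, and is finite and continuous on $V$. For some $R>0$, the set $\{J\le R\}$ is a compact subset of $V$.

Conditions (C1)–(C3) of [10] imply (A1) and (A2), and one can always take $J(\gamma)=\frac12\|\gamma-\gamma_0\|^2$. We say that $P$ is *selected at* $(\gamma,t)$ if it minimizes $\sigma_P(\gamma)+t|P|$. Define

$$\Gamma=\min_{P\not\supseteq P_0}\sigma_P-\sigma_M,\qquad Z=\{\gamma\in V:\Gamma(\gamma)=0\},\qquad J_*=\inf_ZJ,\qquad Z_*=Z\cap\{J=J_*\}.$$

On $Z$, some underfitting model fits as well as the full model.

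Call $\gamma_*\in V$ *regular* if there is a parameter $\theta_*\in\Theta$, with support $P_*$, such that:

(a) $U$ is $C^2$ near $(\theta_*,\gamma_*)$, and $H=U^{(2)}_{\theta\theta}(\theta_*,\gamma_*)$ is positive definite;

(b) for $P\supseteq P_*$ and $\gamma$ near $\gamma_*$, the infimum $\sigma_P(\gamma)$ is attained at a point $\theta_P(\gamma)$, where $\theta_P$ is continuous at $\gamma_*$ and $\theta_P(\gamma_*)=\theta_*$;

(c) $\sigma_P(\gamma_*)>\sigma_M(\gamma_*)$ for $P\not\supseteq P_*$.

Conditions (C1)–(C3) and (D) of [10] imply that $\gamma_0$ is regular. At a regular point, set

$$S_*=M\setminus P_*,\qquad \Sigma=H^{-1},\qquad G=-\Sigma\,U^{(2)}_{\theta\gamma}(\theta_*,\gamma_*),$$

and denote by $G_i$ the $i$-th row of $G$. For $S\subseteq S_*$, let

$$q_S(z)=\tfrac12z_S'(\Sigma_{SS})^{-1}z_S=\min\{\tfrac12\|x-z\|_H^2:x_S=0\},\qquad q_\emptyset=0.$$

This depends only on $z_S$, and $q_S(z)\ge z_i^2/(2\Sigma_{ii})$ for $i\in S$. We call $S$ *optimal at* $z\in\mathbb R^{S_*}$ if it minimizes $q_S(z)-|S|$ among the subsets of $S_*$.

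**(B⁻) Smoothness at the nearest underfitting points.** We have $J_*<R$. Each $\gamma_*\in Z_*$ is regular, the rows $G_i$, $i\in S_*$, are linearly independent, and $J$ is $C^1$ near $\gamma_*$ with $\nabla J(\gamma_*)\ne0$.

Assume (B⁻) and let $\gamma_*\in Z_*$. By (c), there is some $j\in S_*\cap P_0$. Lemma 3 below shows that $\theta_M$ is $C^1$ with derivative $G$ at $\gamma_*$. Near $\gamma_*$, the hypersurface $\{\theta_M(\gamma)_j=0\}$ lies in $Z$. Lagrange's rule therefore gives

$$\nabla J(\gamma_*)=\mu\,G_j',\qquad\mu\ne0.\tag{4}$$

Since the rows are independent, $j$ is the only element of $S_*\cap P_0$. Define

$$w=\sup\{z_j:\text{ some }S\ni j\text{ is optimal at }z\},\qquad \beta(\gamma_*)=|\mu|\,w,\qquad\beta=\sup_{\gamma_*\in Z_*}\beta(\gamma_*).\tag{5}$$

**(B⁺) Smoothness at $\gamma_0$.** The point $\gamma_0$ is regular, and $G_i\neq0$ there for some $i\in S_0=M\setminus P_0$. Moreover $J(\gamma_0+u)=\frac12u'W^{-1}u+o(\|u\|^2)$, with $W$ positive definite.

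Under (B⁺), with $G$ and $q_S$ computed at $\gamma_0$, define

$$\lambda=\max_{S\subsetneq S_0}\ \max_{u\ne0}\ \frac{q_{S_0}(Gu)-q_S(Gu)}{|S_0\setminus S|\cdot\frac12u'W^{-1}u}>0.\tag{6}$$

### 2.1 Main results

**Theorem 1 (Two-sided evaluation).** *Assume (A1)–(A3).*

*(i) We have $J_*>0$. For $0\le x<\min(J_*,R)$, the number $\eta(x)=m^{-1}\min_{\{J\le x\}}\Gamma$ is positive, and $t_n<\eta(x)$ implies*

$$M_n^-\subseteq\{J(T_n)>x\}.$$

*(ii) Assume also (B⁻). Then $0<\beta<\infty$, and the supremum defining $\beta$ is attained. For each $\varepsilon>0$ there are $\eta,r>0$ such that $t_n\le\eta$ implies*

$$\{T_n\in B_n^-\}\ \subseteq\ M_n^-\ \subseteq\ \big\{J(T_n)\ge J_*-(\beta+\varepsilon)\sqrt{t_n}\big\},\tag{7}$$

*where $B_n^-$ is a ball of radius $r\sqrt{t_n}$ contained in $\{J\le J_*-(\beta-\varepsilon)\sqrt{t_n}\}$.*

*(iii) Assume (B⁺) in addition to (A1)–(A3). For each $\varepsilon>0$ there are $\eta,r>0$ such that $t_n\le\eta$ implies*

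$$\{T_n\in B_n^+\}\ \subseteq\ M_n^+\ \subseteq\ \big\{J(T_n)\ge(\lambda^{-1}-\varepsilon)\,t_n\big\},\tag{8}$$

*where $B_n^+$ is a ball of radius $r\sqrt{t_n}$ contained in $\{J\le(\lambda^{-1}+\varepsilon)\,t_n\}$.*

**Comments.**

(i) The balls and the constants are deterministic, and the inclusions hold for each $n$ with $t_n\le\eta$. The inner inclusions show that none of $J_*$, $\beta$ and $\lambda$ can be improved.

(ii) Take $J=\frac12\|\cdot-\gamma_0\|^2$ and $\delta_*=\operatorname{dist}(\gamma_0,Z)$. Under (B⁻) and (B⁺), the best radii in (2) are $\delta_*-(\beta/\delta_*)\sqrt{t_n}$ and $\sqrt{2t_n/\lambda}$, up to $o(\sqrt{t_n})$. The penalty thus moves the two boundaries by amounts of the same order. This qualifies the observation in [10] that $M_n^+$ is much more sensitive to $c_n$ than $M_n^-$.

(iii) If (B⁺) fails only because all the rows $G_i$, $i\in S_0$, vanish, the proof gives the outer inclusion in (8) with any constant in place of $\lambda^{-1}$.

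The threshold $\eta$ in (7) is not explicit, and (B⁻) requires smoothness away from $\gamma_0$. For convex contrasts, there is an outer evaluation with neither drawback. Let $\Theta$ be convex and let $A:\Theta\to\mathbb R$ be a convex function. Put

$$\nu(\theta)=|\{j\in P_0:\theta_j=0\}|,\qquad\theta^s=(1-s)\theta+s\theta_0,$$

$$\Delta_s(\theta)=(1-s)A(\theta)+sA(\theta_0)-A(\theta^s),$$

and

$$\psi(t)=\inf_{\nu(\theta)\ge1}\ \sup_{0<s<1}\ \frac{\Delta_s(\theta)-(1-s)\,\nu(\theta)\,t}{s}.\tag{9}$$

The inner supremum has the form of Hoeffding's exponent [12].

**Theorem 2 (Explicit evaluation for convex contrasts).** *Assume that $\Theta$, $A$ and $U_n-A$ are convex, and that $U_n$ attains its minimum on the selected model. Let $D_n=U_n(\theta_0)-\inf_\Theta U_n$. Then, for every $n$ and every $c_n>0$,*

$$M_n^-\subseteq\{D_n\ge\psi(t_n)\},\qquad M_n^+\subseteq\{D_n\ge t_n\}.$$

No factorization or differentiability is needed, and $A$ may depend on the sample. The penalty enters through $\nu(\theta)t_n$, whereas the evaluation of $M_n^-$ in [10] involves $mt_n$. Propositions 5 and 6 give cases where $\psi$ is sharp.

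### 2.2 Proofs

**Lemma 3.** *Let $\gamma_*$ be regular. Then $\theta_M$ is $C^1$ near $\gamma_*$, with derivative $G$ at $\gamma_*$. For $S\subseteq S_*$, as $\gamma\to\gamma_*$,*

$$\sigma_{M\setminus S}(\gamma)-\sigma_M(\gamma)=(1+o(1))\,q_S(\theta_M(\gamma)).\tag{10}$$

*For $(\gamma,t)$ near $(\gamma_*,0)$, the selected models are the sets $M\setminus S$ where $S\subseteq S_*$ minimizes $t^{-1}[\sigma_{M\setminus S}(\gamma)-\sigma_M(\gamma)]-|S|$.*

**Proof.** By (b), $\theta_M(\gamma)$ is a critical point of $U(\cdot,\gamma)$ close to $\theta_*$. The implicit function theorem gives the first assertion. By Taylor's formula, as $(\theta,\gamma)\to(\theta_*,\gamma_*)$,

$$U(\theta,\gamma)-\sigma_M(\gamma)=(1+o(1))\tfrac12\|\theta-\theta_M(\gamma)\|_H^2.$$

Apply this to $\theta_{M\setminus S}(\gamma)$ and to the $H$-projection of $\theta_M(\gamma)$ on $\{\theta_S=0\}$. Both points tend to $\theta_*$, and we obtain the two inequalities in (10). Finally, (c) and continuity exclude every $P\not\supseteq P_*$ near $(\gamma_*,0)$. ∎

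The next lemma describes the limiting problem. Its first part shows that ties cannot create a gap between the inner and outer evaluations.

**Lemma 4.** *(i) If $S$ is optimal at $z$, there are points arbitrarily close to $z$ at which $S$ is the only optimal set.*

*(ii) If $S$ minimizes $q_S(z)-|S|$ among the subsets of some $S_1\subseteq S_*$, then $S$ is optimal at a point which agrees with $z$ on $S_1$.*

*(iii) We have $\sqrt{2\Sigma_{jj}}\le w\le\sqrt{2|S_*|\Sigma_{jj}}$. The first inequality is an equality if and only if $\Sigma_{ij}=0$ for all $i\in S_*\setminus\{j\}$.*

**Proof.** (i) Give $\mathbb R^{S_*}$ the inner product $(\cdot,\cdot)$ defined by $(\Sigma_{S_*S_*})^{-1}$, with norm $|\cdot|$. Then $q_S(z)=\frac12|z-x|^2$, where $x$ is the orthogonal projection of $z$ on $\{x_S=0\}$.

Let $\tilde S\ne S$ also be optimal, with projection $\tilde x$. If $\tilde x=x$, then $|\tilde S|=|S|$ and $q_{S\cup\tilde S}(z)=q_S(z)$, so $S\cup\tilde S$ would be strictly better than $S$. Hence $\tilde x\ne x$. Since $(x,z)=|x|^2$ and $(\tilde x,z)=|\tilde x|^2$, the derivative of $q_{\tilde S}-q_S$ at $z$ in the direction $2x-z$ is

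$$(x-\tilde x,\,2x-z)=|x-\tilde x|^2>0.$$

This direction does not depend on $\tilde S$. A small step along it breaks all ties in favour of $S$.

(ii) Make the coordinates outside $S_1$ so large that $z_i^2>2m\Sigma_{ii}$. Any set containing one of them is then worse than $\emptyset$.

(iii) If $S\ni j$ is optimal, comparison with $\emptyset$ gives $z_j^2/(2\Sigma_{jj})\le q_S(z)\le|S|$. This is the upper bound. The lower bound follows from (ii) with $S_1=\{j\}$.

If all the $\Sigma_{ij}$ in question vanish, then $q_S=q_{S\setminus\{j\}}+z_j^2/(2\Sigma_{jj})$ for $S\ni j$. Optimality of $S$ then forces $z_j^2\le2\Sigma_{jj}$.

Otherwise, choose $i\in S_*\setminus\{j\}$ with $\varrho=\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}\ne0$, and write $y_l=z_l/\sqrt{2\Sigma_{ll}}$. Then

$$q_{\{i\}}=y_i^2,\qquad q_{\{j\}}=y_j^2,\qquad q_{\{i,j\}}=y_i^2+\frac{(y_j-\varrho y_i)^2}{1-\varrho^2}.$$

At $y_i=\operatorname{sign}\varrho$ and $y_j=|\varrho|+\sqrt{1-\varrho^2}>1$, the set $\{i,j\}$ is optimal among its subsets. By (ii), $w>\sqrt{2\Sigma_{jj}}$. ∎

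**Proof of Theorem 1.**

*Part (i).* The set $Z\cap\{J\le R\}$ is compact and does not contain $\gamma_0$, so $J_*>0$. The compact set $\{J\le x\}$ does not meet $Z$, so $\eta(x)>0$. If an underfitting model is selected at $(\gamma,t)$, comparison with $M$ gives

$$\Gamma(\gamma)\le mt.\tag{11}$$

This is impossible when $J(\gamma)\le x$ and $t<\eta(x)$.

*Part (ii), Step 1: inner evaluation.* Fix $\gamma_*\in Z_*$. By Lemma 4(iii), $0<\beta(\gamma_*)<\infty$. By Lemma 4(i) and the symmetry $z\mapsto-z$, there is a point $z$ at which some $S\ni j$ is the only optimal set, and such that

$$-\mu z_j>\beta(\gamma_*)-\varepsilon/2.$$

Choose $u_0$ with $(Gu_0)_{S_*}=z$. For $\gamma=\gamma_*+\sqrt t\,u$, uniformly in bounded $u$ as $t\to0$,

$$t^{-1/2}\theta_M(\gamma)_{S_*}=(Gu)_{S_*}+o(1),\qquad J(\gamma)=J_*+\sqrt t\,(\mu G_ju+o(1)).$$

Take $r$ small and then $t$ small. By Lemma 3, $M\setminus S$ is the only model selected on $B(\gamma_*+\sqrt t\,u_0;r\sqrt t)$. This model underfits, and on the ball we have $J\le J_*-(\beta(\gamma_*)-\varepsilon)\sqrt t$.

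Let $J^-(t)$ be the infimum of $J(\gamma)$ over the $\gamma\in V$ such that some underfitting model is selected at $(\gamma,t)$. We have shown that

$$\liminf_{t\to0}\frac{J_*-J^-(t)}{\sqrt t}\ge\beta.\tag{12}$$

*Step 2: the limiting problem.* Let $b\in(0,\infty]$ be the upper limit of the same ratio. Choose a sequence $t\to0$ and points $\gamma_t$ at which an underfitting model is selected, such that $J(\gamma_t)<J_*$ and $(J_*-J(\gamma_t))/\sqrt t\to b$.

Along a subsequence, $\gamma_t$ converges to a point $\gamma_*$, which belongs to $Z_*$ by (11). By Lemma 3, we may assume that the underfitting model is $M\setminus S$ for a fixed $S\subseteq S_*$. Since $S_*\cap P_0=\{j\}$, we have $j\in S$.

We may also assume that each coordinate of $z^t=t^{-1/2}\theta_M(\gamma_t)_{S_*}$ has a limit $z_i\in[-\infty,\infty]$. Let $S_1$ be the set of coordinates with a finite limit. Comparison with $M$ and (10) give $(1+o(1))q_S(z^t)\le|S|$, so $S\subseteq S_1$. For $\tilde S\subseteq S_1$, comparison with $M\setminus\tilde S$ gives in the limit

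$$q_S(z)-|S|\le q_{\tilde S}(z)-|\tilde S|.$$

By Lemma 4(ii) and symmetry, $|z_j|\le w$.

*Step 3: outer evaluation.* Choose a vector $e$ with $G_je=1$. Since $\theta_M$ is $C^1$, there are numbers $s_t=(1+o(1))\,\theta_M(\gamma_t)_j$ such that $\theta_M(\gamma_t-s_te)_j=0$. The point $\gamma_t-s_te$ lies in $Z$. By (4),

$$J_*\le J(\gamma_t-s_te)=J(\gamma_t)-(\mu+o(1))s_t\le J(\gamma_t)+(|\mu|w+o(1))\sqrt t.$$

Hence $b\le\beta(\gamma_*)$. Together with (12), this shows that $\beta=\beta(\gamma_*)<\infty$ and that

$$J^-(t)=J_*-\beta\sqrt t+o(\sqrt t).$$

Since $J>R>J_*$ outside $V$, the outer inclusion in (7) follows. The inner inclusion is Step 1 at this point $\gamma_*$.

*Part (iii).* By (A2), $P_*=P_0$ at $\gamma_0$. For $S\subsetneq S_0$, Lemma 3 gives

$$\sigma_{P_0}(\gamma_0+u)-\sigma_{M\setminus S}(\gamma_0+u)=q_{S_0}(Gu)-q_S(Gu)+o(\|u\|^2).\tag{13}$$

The right side is at most $|S_0\setminus S|(\lambda+o(1))J(\gamma_0+u)$. If $M\setminus S$ is selected, the left side is at least $|S_0\setminus S|\,t$. The compact sets $\{J\le x\}$ shrink to $\gamma_0$ as $x\to0$, so the outer inclusion follows.

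Conversely, take $(S,u_0)$ attaining (6), scaled so that $\frac12u_0'W^{-1}u_0=\lambda^{-1}+\varepsilon/2$. For small $r$ and $t$, the ball $B(\gamma_0+\sqrt t\,u_0;r\sqrt t)$ is contained in $\{J\le(\lambda^{-1}+\varepsilon)t\}$. On this ball, $M\setminus S$ is strictly better than $P_0$ by (13), and underfitting is excluded by (i). Every selected model therefore overfits. ∎

**Proof of Theorem 2.** On $M_n^-$, let $\theta$ minimize $U_n$ on the selected model. We make the familiar comparison with the model $\hat P_n\cup P_0$. It contains each $\theta^s$ and has at most $\nu(\theta)$ additional coordinates, where $\nu(\theta)\ge1$. By (1),

$$U_n(\theta)-U_n(\theta^s)\le\nu(\theta)t_n.$$

Since $U_n-A$ is convex,

$$\Delta_s(\theta)\le(1-s)[U_n(\theta)-U_n(\theta^s)]+s[U_n(\theta_0)-U_n(\theta^s)]\le(1-s)\nu(\theta)t_n+sD_n.$$

This holds for every $s\in(0,1)$, so $D_n\ge\psi(t_n)$. On $M_n^+$, comparison with $P_0$ gives $D_n\ge(|\hat P_n|-|P_0|)t_n\ge t_n$. ∎

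## 3 Applications

### 3.1 Least squares regression

For a regression with positive definite Gram matrix $Q=n^{-1}X'X$, the least squares contrast is $\|\theta-T_n\|_Q^2$ up to a constant. Here $T_n$ is the estimator in the full model and $\Theta=\mathbb R^m$. Let $\delta_S$ be the $Q$-distance from $\theta_0$ to $\{\theta_S=0\}$, and put

$$\delta=\min_{j\in P_0}\delta_{\{j\}}=\min_{j\in P_0}\frac{|\theta_{0,j}|}{\sqrt{(Q^{-1})_{jj}}}.$$

**Proposition 5.** *For every $n$ and $c_n$,*

$$M_n^-\subseteq\Big\{\|T_n-\theta_0\|_Q\ge\min_{\emptyset\ne S\subseteq P_0}\big(\delta_S-\sqrt{|S|t_n}\big)\Big\},\qquad M_n^+\subseteq\big\{\|T_n-\theta_0\|_Q\ge\sqrt{t_n}\big\}.$$

*If $\emptyset\ne P_0\ne M$ and $t_n$ is below a threshold depending on $Q$ and $\theta_0$, the first radius equals $\delta-\sqrt{t_n}$, and neither radius can be increased.*

**Proof.** Take $A(\theta)=\|\theta\|_Q^2$. Then $\Delta_s(\theta)=s(1-s)\|\theta-\theta_0\|_Q^2$, and the supremum in (9) is $(\|\theta-\theta_0\|_Q-\sqrt{\nu(\theta)t})_+^2$. Theorem 2 gives the inclusions.

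Let $\theta_*$ be a point with $\nu(\theta_*)\ge1$ at distance $\delta$ from $\theta_0$. If $j\in P_0$ and $\theta_{*,j}=0$, then $Q(\theta_*-\theta_0)$ is a non-zero multiple of the $j$-th basis vector. Hence $\nu(\theta_*)=1$, and $\delta_S>\delta$ when $|S|\ge2$. This gives the value of the radius for small $t_n$.

Now let $T_n$ lie on the segment $[\theta_*,\theta_0]$, at distance less than $\sqrt{t_n}$ from $\theta_*$. For small $t_n$, the two inclusions applied to $\theta_*$ show that its support is selected. The first radius is thus exact.

For the second, take $T_n-\theta_0$ supported by $P_0\cup\{i\}$ with $i\notin P_0$, $Q$-orthogonal to $\Theta_{P_0}$, and of norm slightly greater than $\sqrt{t_n}$. Then $P_0\cup\{i\}$ is better than $P_0$, and underfitting is excluded. ∎

For $Q=I$, the radii in [10, Proposition 3] are $(\delta^2/4+\|\theta_0\|^2)^{1/2}-\|\theta_0\|$ and $\sqrt{t_n/2}$. The first is at most $\delta^2/(8\|\theta_0\|)$, so it can be an arbitrarily small fraction of $\delta$.

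### 3.2 Likelihood-type contrasts

Let $A$ be a $C^2$ function with positive definite Hessian $A^{(2)}$ on an open convex set $\mathcal O\subseteq\mathbb R^k$. Let $\phi$ be a $C^2$ diffeomorphism from $\Theta$ onto $\mathcal O$. Consider

$$U(\theta,\gamma)=A(\phi(\theta))-\langle\phi(\theta),\gamma\rangle.\tag{14}$$

The parametrization is *canonical* if $\phi$ is the identity. Set $\gamma(\theta)=\nabla A(\phi(\theta))$, $\gamma_0=\gamma(\theta_0)$, $V=\nabla A(\mathcal O)$, and

$$K(\theta,\tilde\theta)=U(\tilde\theta,\gamma(\theta))-U(\theta,\gamma(\theta)),\qquad J(\gamma)=U(\theta_0,\gamma)-\sigma_M(\gamma).$$

Thus $J(\gamma(\theta))=K(\theta,\theta_0)$. In an exponential family, $K$ is the Kullback divergence. Let

$$K_*=\inf\{K(\theta,\theta_0):\nu(\theta)\ge1\}.$$

We use the following compactness condition.

**(K)** For some finite $R>K_*$, the set $\{\theta\in\Theta:K(\theta,\theta_0)\le R\}$ is compact.

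A *nearest point* is a parameter $\theta_*$ attaining $K_*$. For such a point, put

$$v(\theta_*)=\xi'A^{(2)}(\phi(\theta_*))\,\xi,\qquad\xi=\phi(\theta_*)-\phi(\theta_0).$$

Let $v_*$ be the maximum of $v$ over the nearest points.

**Proposition 6.** *For the contrast (14), the following statements hold.*

*(i) (A1) and (A2) hold, and (A3) holds for small $R$. If $P_0\ne M$, then (B⁺) holds with $\lambda=1$.*

*(ii) Under (K), (A3) and (B⁻) hold with the value of $R$ in (K), and $J_*=K_*$. At each nearest point, $\beta(\gamma(\theta_*))\ge\sqrt{2v(\theta_*)}$. Equality holds if and only if $\Sigma_{ij}=0$ for all $i\in S_*\setminus\{j\}$.*

*(iii) Under (K) and in the canonical case, $\beta=\sqrt{2v_*}$ and*

$$\psi(t)=K_*-\sqrt{2v_*t}+o(\sqrt t).$$

See Appendix A for the proof.

### 3.3 AR processes and CAR fields with a tapered Whittle contrast

Let $M$ be a finite subset of the lexicographically positive half of $\mathbb Z^d$. Let $\mathcal O$ be the cone of strictly positive trigonometric polynomials

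$$g(\omega)=g_0+2\sum_{\ell\in M}g_\ell\cos\langle\ell,\omega\rangle.$$

Integrals are taken with respect to the uniform probability on the torus. Write $\mathsf T(f)$ for the convolution operator on $\ell^2(\mathbb Z^d)$ with symbol $f$. A centered field $X$ with covariance $\mathsf T(1/g^\circ)$, $g^\circ\in\mathcal O$, is observed on $I_N=\{1,\dots,N\}^d$, and $n=N^d$. We consider two families of submodels.

- **CAR model.** The parameter is $g$ itself, and $g_0$ is always estimated. This is a canonical case.
- **AR model.** Here $d=1$, $M=\{1,\dots,m\}$ and $g(\omega)=\sigma^{-2}|1-\sum_\ell\theta_\ell e^{i\ell\omega}|^2$, with a causal polynomial. The variance $\sigma^2$ is always estimated. The Fejér–Riesz theorem and the integral formula for the outer factor show that this parametrization is a diffeomorphism onto $\mathcal O$.

For $L\ge1$, let $h$ be multiplication by the taper

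$$h_s=\min\{1,\ L^{-1}\operatorname{dist}(s,\mathbb Z^d\setminus I_N)\}.$$

Define $A$ and $T_n$ by

$$A(g)=-\tfrac12\int\log g,\qquad\langle g,T_n\rangle=-\frac1{2n}\langle hX,\mathsf T(g)\,hX\rangle.\tag{15}$$

For $L=1$ there is no taper, and (14) is one half of the Whittle contrast of [10], with the variance estimated.

**Proposition 7.** *If $d\le2$, every sublevel set of $K(\cdot,\theta_0)$ is compact. In particular, (K) holds whenever $P_0\neq\emptyset$.*

**Proof.** We have

$$K(g,g^\circ)=\frac12\int\Big(\frac{g^\circ}g-1-\log\frac{g^\circ}g\Big).$$

On a sublevel set, $\int\log g$ is bounded above. By Mahler's inequality [15], the coefficients of a trigonometric polynomial with given frequencies are bounded by a constant times $\exp\int\log|g|$. The sublevel set is therefore bounded.

A boundary point $g$ of $\mathcal O$ is non-negative and has a zero $\omega_0$. Hence $g(\omega)\le C\|\omega-\omega_0\|^2$, and $\int1/g=\infty$ because $d\le2$. By Fatou's lemma and the inequality $x-1-\log x\ge x/2-1$, the sublevel set cannot accumulate at $g$. ∎

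## 4 Expansions of the misfitting probabilities

Throughout this section, $c_n\to\infty$ and $c_n/n\to0$. Probability and expectation under $\theta_0$ are written $\mathbb P_0$ and $\mathbb E_0$.

### 4.1 General contrasts

**(E) Laplace transform.** There is a $C^2$ function $\Lambda$ with positive definite Hessian on an open convex set $O\ni0$, such that $\Lambda(0)=0$ and $\nabla\Lambda(0)=\gamma_0$. On each compact subset of $O$, the function

$$\Omega_n(\xi)=\log\mathbb E_0e^{n\langle\xi,T_n\rangle}-n\Lambda(\xi)$$

is, for large $n$, finite and Lipschitz with a constant $o(\sqrt{nc_n})$.

For the mean of non-degenerate i.i.d. vectors with an exponential moment, (E) holds with $\Omega_n=0$.

**Theorem 8.** *Assume (E). Assume (A1)–(A3) with $V\subseteq\nabla\Lambda(O)$ and $J(\gamma)=\sup_{\xi\in O}\{\langle\xi,\gamma\rangle-\Lambda(\xi)\}$. Then:*

*(i) $\limsup n^{-1}\log\mathbb P_0(M_n^-)\le-\min(J_*,R)$.*

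*(ii) Under (B⁻), $\ \log\mathbb P_0(M_n^-)=-nJ_*+(\beta+o(1))\sqrt{nc_n}$.*

*(iii) Under (B⁺), $\ \log\mathbb P_0(M_n^+)=-(\lambda^{-1}+o(1))\,c_n$.*

The contrast need not be a likelihood. Since $\sqrt{nc_n}/c_n\to\infty$, the penalty contributes much more to $\log\mathbb P_0(M_n^-)$ than to $\log\mathbb P_0(M_n^+)$.

### 4.2 Comparison with arbitrary selection rules

The benchmark is the moderate deviation form of Stein's lemma (compare [16, 17]). We state it in the form needed for dependent data.

**Proposition 9.** *Let $\theta_*$ have support $P_*\not\supseteq P_0$, and let the law $\mathbb P_*$ of the sample under $\theta_*$ be equivalent to $\mathbb P_0$. Suppose that, under $\mathbb P_*$, the statistic $Y_n=n^{-1}\log(d\mathbb P_*/d\mathbb P_0)$ satisfies (E), with a function whose first two derivatives at $0$ are $\kappa$ and $v$. Then any selection rule $\tilde P_n$ such that*

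$$\mathbb P_*(\tilde P_n\ne P_*)\le e^{-(1+o(1))c_n}\tag{16}$$

*satisfies*

$$\log\mathbb P_0(\tilde P_n\not\supseteq P_0)\ge-n\kappa+(1+o(1))\sqrt{2v\,nc_n}.$$

Theorem 8 and Proposition 9 are proved in Appendix B.

Consider an i.i.d. sample from an exponential family with log-partition function $A$, and let $T_n$ be the mean of the sufficient statistic. Then (E) holds with no remainder for

$$\Lambda(\xi)=A(\phi(\theta_0)+\xi)-A(\phi(\theta_0)),\tag{17}$$

whose Legendre transform is the gauge of Section 3.2. At a nearest point, Proposition 9 applies with $\kappa=K_*$ and $v=v(\theta_*)$, because $Y_n$ is affine in $T_n$. The criterion (1) satisfies (16), by Theorem 8(i) and (iii) applied at $\theta_*$. Under (K) and in the canonical case, it also satisfies

$$\log\mathbb P_0(M_n^-)=-nK_*+(1+o(1))\sqrt{2v_*\,nc_n}.\tag{18}$$

Consequently, **no rule satisfying (16) at the nearest points improves either term of (18)**. For BIC, which corresponds here to $c_n=\frac12\log n$, the second term is $\sqrt{v_*\,n\log n}$.

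### 4.3 Gaussian AR processes and CAR fields

For untapered Gaussian quadratic forms, isolated eigenvalues can make the Laplace transform infinite inside the domain suggested by the spectral density [1]. Tapers are a known remedy for edge effects and leakage [5, 6]. The next result shows that they also remove this obstruction.

**Proposition 10.** *In Section 3.3, let $X$ be Gaussian and $P_0\ne\emptyset$. If $d\ge3$, assume (K). Let the width of the taper satisfy*

$$L\to\infty,\qquad L^2N^{d-2}=o(c_n).\tag{19}$$

*Then (E) holds with (17) on $O=\mathcal O-g^\circ$. Proposition 9 applies at each nearest point, with $\kappa=K_*$ and $v=v(\theta_*)$. For both models,*

$$\log\mathbb P_0(M_n^-)=-nK_*+(\beta+o(1))\sqrt{nc_n},$$

*and $\log\mathbb P_0(M_n^+)=-(1+o(1))c_n$ if $P_0\ne M$.*

*The optimal expansion (18) holds for the CAR model. It holds for the AR model when the orthogonality condition of Proposition 6(ii) is met at every nearest point, for instance when each of them has only one zero coefficient.*

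See Appendix C for the proof. For every rate considered in this section, (19) is satisfied by $L=\sqrt n$ when $d=1$, and by $L=c_n^{1/4}$ when $d=2$. For $d\ge3$, it requires a larger penalty.

**Remark.** The taper also gives Stein's exponent in AR order testing, the problem of [2], when an upper bound $m$ on the order is known. Keep (19), restrict (1) to the nested models, and let $p$ be any order below the true one. If the selected order is at most $p$ and $T_n\in V$, then

$$\sigma_{\{1,\dots,p\}}(T_n)-\sigma_M(T_n)\le mt_n.$$

The proof of Theorem 1(i), with Proposition 7 and Lemma 12(i) below, yields

$$\limsup n^{-1}\log\mathbb P_0(\text{selected order}\le p)\le-\inf_{\theta\in\Theta_{\{1,\dots,p\}}}K(\theta,\theta_0).$$

This holds for every stationary Gaussian autoregression of order at most $m$.

The taper cannot be dispensed with.

**Proposition 11.** *Fix $m\ge2$ and use the AR model with no taper ($L=1$). Let $X$ be the stationary Gaussian AR(2) process with polynomial $a(z)=(1-\rho z)(1-z/2)$ and unit innovation variance, where $\frac12\le\rho<1$. Then, for an absolute constant $C$,*

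$$\liminf n^{-1}\log\mathbb P_0(M_n^-)\ge-C\sqrt{1-\rho},\qquad\text{whereas}\qquad K_*\ge\tfrac12\log(1+4^{-m-2}).$$

As $\rho\to1$, the untapered exponent thus becomes a vanishing fraction of the tapered one. The proof, in Appendix D, does not determine its exact value.

## A Proof of Proposition 6

*Regularity.* The map $\theta\mapsto\gamma(\theta)$ is a $C^1$ diffeomorphism onto the open set $V$. Each $\sigma_P$ is concave on $\mathbb R^k$ and finite on $V$, hence continuous on $V$.

Fix $\theta_*\in\Theta$. The function $A$ is convex and its Hessian is bounded below near $\phi(\theta_*)$. So there is $c>0$ such that

$$K(\theta,\tilde\theta)\ge c\min\{1,\|\phi(\tilde\theta)-\phi(\theta)\|^2\}\tag{20}$$

for all $\theta$ near $\theta_*$ and all $\tilde\theta\in\Theta$. Also, $\Theta_P$ is closed in $\Theta$, and $K(\theta,\theta_*)\to0$ as $\theta\to\theta_*$. These facts give (b) and (c) at $\gamma(\theta_*)$.

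Let $\dot\phi$ be the Jacobian of $\phi$ at $\theta_*$. With $A^{(2)}$ evaluated at $\phi(\theta_*)$, differentiation gives

$$H=\dot\phi'A^{(2)}\dot\phi,\qquad G=(A^{(2)}\dot\phi)^{-1},\qquad GA^{(2)}G'=\Sigma.\tag{21}$$

Thus every point of $V$ is regular, with $G$ invertible. It follows that (A2) holds and that $Z=\{\gamma(\theta):\nu(\theta)\ge1\}$.

*Part (i).* The gauge is the Legendre transform of (17). It is convex, and it is $C^2$ on $V$ with

$$\nabla J(\gamma(\theta))=\phi(\theta)-\phi(\theta_0),\qquad W=A^{(2)}(\phi(\theta_0)).$$

It is positive on a small sphere around $\gamma_0$, so (A3) holds for small $R$ by convexity.

For $z=Gu$, (21) gives $u'W^{-1}u=\|z\|_H^2$. Since $q_{S_0}(z)\le\frac12\|z\|_H^2$, we have $\lambda\le1$. To obtain equality, take $i\in S_0$ and $S=S_0\setminus\{i\}$. Choose $z\ne0$ with $z_S=0$ and $H$-orthogonal to $\{x:x_{S_0}=0\}$. Then $q_S(z)=0$ and $q_{S_0}(z)=\frac12\|z\|_H^2$.

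*Part (ii).* The set $\{J\le R\}$ is convex, hence connected. Its intersection with $V$ is non-empty and relatively open, and it is compact by (K). So $\{J\le R\}\subseteq V$, and (A3), (B⁻) and $J_*=K_*$ follow.

At a nearest point, (4) reads $\xi=\mu G_j'$. By (21), $v(\theta_*)=\mu^2\Sigma_{jj}$. Therefore

$$\beta(\gamma(\theta_*))=w\sqrt{v(\theta_*)/\Sigma_{jj}},$$

and Lemma 4(iii) applies.

*Part (iii).* In the canonical case $G=\Sigma$, so that

$$\theta_{*,i}-\theta_{0,i}=\mu\Sigma_{ij}\quad\text{for all }i.$$

If $i\in S_*\setminus\{j\}$, then $i\notin P_0$ and the left side vanishes. Hence $\Sigma_{ij}=0$, and $\beta=\sqrt{2v_*}$.

Apply Theorem 2 at a point of the inner ball in (7). Since $D_n=J(T_n)$, we get $\psi(t)\le K_*-\beta\sqrt t+o(\sqrt t)$.

For the reverse inequality, we use the identity

$$\Delta_s(\theta)=(1-s)K(\theta^s,\theta)+sK(\theta^s,\theta_0).$$

By (A2), $K(\theta_0,\theta)$ is bounded away from zero on $\{\nu\ge1\}$. For small $t$, each such $\theta$ thus admits $s\in(0,1)$ with $K(\theta^s,\theta)=\nu(\theta)t$. For this $s$, the ratio in (9) equals $K(\theta^s,\theta_0)$.

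It suffices to consider sequences $t\to0$ and $\theta=\theta_t$ with $K(\theta^s,\theta_0)\le K_*$. By (K) and (20), along a subsequence $\theta^s$ and $\theta$ have a common limit $\theta_*$, which is a nearest point. Since $\nu(\theta_*)=1$, eventually $\nu(\theta)=1$, and so $\|\theta-\theta^s\|_H^2\sim2t$.

The function $K(\cdot,\theta_0)$ is $C^1$, with gradient $H(\theta_*-\theta_0)$ at $\theta_*$. The Cauchy–Schwarz inequality gives

$$K_*\le K(\theta,\theta_0)\le K(\theta^s,\theta_0)+\big(\sqrt{2v(\theta_*)}+o(1)\big)\sqrt t.$$

This is the required lower bound for $\psi$. ∎

## B Proofs of Theorem 8 and Proposition 9

We use two standard devices: a covering by half-spaces, as in [14], and an exponential change of measure.

Under (E) and (A3), $J$ is $C^2$ on $V\subseteq\nabla\Lambda(O)$, with positive definite Hessian and $\nabla J=(\nabla\Lambda)^{-1}$. Hence

$$\|\nabla J\|\le C\sqrt J\quad\text{on }\{J\le R\}.\tag{22}$$

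Fix a compact convex neighbourhood of $\nabla J(\{J\le R\})$ in $O$. Let $b_n=o(\sqrt{nc_n})$ be the Lipschitz constant of $\Omega_n$ there. Since $\Omega_n(0)=0$, we have $|\Omega_n(\xi)|\le b_n\|\xi\|$ on this set. Below, $C$ does not depend on $n$, $x$ or $r$.

**Lemma 12.** *(i) For large $n$ and $1/n\le x\le R$,*

$$\log\mathbb P_0(J(T_n)\ge x)\le-nx+C\big(1+\log(nx)+b_n\sqrt x\big).$$

*(ii) For fixed $r>0$ and any points $\gamma_n\in\{J\le R\}$,*

$$\log\mathbb P_0\big(T_n\in B(\gamma_n;r\sqrt{t_n})\big)\ge-nJ(\gamma_n)-C\sqrt{J(\gamma_n)}\,\big(r\sqrt{nc_n}+b_n\big)-o(1).$$

**Proof.** (i) Write $f_\xi(y)=\langle\xi,y\rangle-\Lambda(\xi)$. Take a net of $\nabla J(\{J\le x\})$ whose mesh is a small multiple of $n^{-1/2}$. By (22), it can be chosen with at most $C(nx)^{k/2}$ points.

If $J(T_n)\ge x$, the segment $[\gamma_0,T_n]$ contains a point $\gamma$ with $J(\gamma)=x$, by (A3). Let $\xi$ be the point of the net closest to $\nabla J(\gamma)$. The function $\xi\mapsto f_\xi(\gamma)$ has its maximum $x$ at $\nabla J(\gamma)$, so Taylor's formula gives

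$$f_\xi(\gamma)\ge x-1/n\ge0=J(\gamma_0)\ge f_\xi(\gamma_0).$$

Since $f_\xi$ is affine, $f_\xi(T_n)\ge x-1/n$. For a fixed $\xi$ in the net, Markov's inequality bounds the probability of this event by $\exp(-nx+1+\Omega_n(\xi))$. Summing over the net proves (i).

(ii) Let $\xi_n=\nabla J(\gamma_n)$. Define the probability $\mathbb Q$ by

$$d\mathbb Q=\exp\{nf_{\xi_n}(T_n)-\Omega_n(\xi_n)\}\,d\mathbb P_0.$$

For small $\zeta$,

$$\log\mathbb E_{\mathbb Q}\,e^{n\langle\zeta,T_n-\gamma_n\rangle}\le Cn\|\zeta\|^2+b_n\|\zeta\|.$$

Take for $\zeta$ the basis vectors multiplied by $\pm a\sqrt{t_n}$, with $a>0$ small. Then

$$\mathbb Q\big(\|T_n-\gamma_n\|\ge r\sqrt{t_n}\big)\le2k\exp\{-c_n(ar/\sqrt k-Ca^2-o(1))\}\to0.$$

On the complementary event,

$$\log(d\mathbb Q/d\mathbb P_0)\le nJ(\gamma_n)+\|\xi_n\|(r\sqrt{nc_n}+b_n).$$

We conclude with (22). ∎

**Proof of Theorem 8.** For the upper bounds, apply Lemma 12(i) to the outer inclusions of Theorem 1. The remainder is $o(\sqrt{nc_n})$ when $x$ is of order $1$, and $o(c_n)$ when $x$ is of order $t_n$.

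For the lower bounds, apply Lemma 12(ii) at the centres of $B_n^-$ and $B_n^+$. The losses are at most $(Cr+o(1))\sqrt{nc_n}$ and $(Cr+o(1))c_n$, respectively. The inner inclusions remain valid when $r$ is decreased. Let $n\to\infty$, then $r\to0$, and finally $\varepsilon\to0$. ∎

**Proof of Proposition 9.** The Legendre transform associated with $Y_n$ equals $(y-\kappa)^2/(2v)+o((y-\kappa)^2)$ near $\kappa$. Being convex, it satisfies (A3) for small $R$. Fix $0<a<\sqrt{2v}$ and let

$$E_n=\{|Y_n-\kappa+a\sqrt{t_n}|<r\sqrt{t_n}\}.$$

Lemma 12(ii) gives

$$\log\mathbb P_*(E_n)\ge-\big(a^2/(2v)+Cr+o(1)\big)c_n.$$

For small $r$, we have $a^2/(2v)+Cr<1$. By (16), $\mathbb P_*(E_n\cap\{\tilde P_n=P_*\})\ge e^{-c_n}$ for large $n$. Since $d\mathbb P_0=e^{-nY_n}d\mathbb P_*$,

$$\log\mathbb P_0(\tilde P_n=P_*)\ge-n\kappa+(a-r)\sqrt{nc_n}-c_n.$$

Now $c_n=o(\sqrt{nc_n})$. Let $r\to0$ and then $a\to\sqrt{2v}$. ∎

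## C Proof of Proposition 10

Let $\Pi_n(g)$ be the inverse of the restriction of $\mathsf T(1/g)$ to $I_N$. Its spectrum lies in $[\min g,\max g]$. Define the $I_N\times I_N$ matrix

$$C_n(g)=\Pi_n(g^\circ)+h\,\mathsf T(g-g^\circ)\,h.$$

Whenever it is positive definite, Gaussian integration gives

$$\log\mathbb E_0e^{n\langle g-g^\circ,T_n\rangle}=\tfrac12\log\det\Pi_n(g^\circ)-\tfrac12\log\det C_n(g).\tag{23}$$

Let $g$ range over a compact convex subset of $\mathcal O$.

*Step 1: uniform positivity.* Choose $\epsilon\in(0,1)$ such that $g\ge\epsilon g^\circ$ on this subset, and let $\mathsf S=\mathsf T(\sqrt{g^\circ})$. The Fourier coefficients $s_\ell$ of $\sqrt{g^\circ}$ decay rapidly, and the taper is Lipschitz with constant $1/L$. Hence

$$\|\mathsf Sh-h\mathsf S\|\le L^{-1}\sum_\ell\|\ell\|\,|s_\ell|=O(1/L).$$

Since $\|h\|\le1$ and $\mathsf S$ is invertible, $\|\mathsf Shy\|\le(1+C/L)\|\mathsf Sy\|$ for all $y\in\ell^2(\mathbb Z^d)$.

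Given $x\in\mathbb R^{I_N}$, extend $\Pi_n(g^\circ)x$ by zero and put $y=\mathsf T(1/g^\circ)\Pi_n(g^\circ)x$. Then $y=x$ on $I_N$, and $\|\mathsf Sy\|^2=x'\Pi_n(g^\circ)x$. For large $L$,

$$x'C_n(g)x\ \ge\ \|\mathsf Sy\|^2-(1-\epsilon)\|\mathsf Shy\|^2\ \ge\ \tfrac\epsilon2\|\mathsf Sy\|^2\ \ge\ \tfrac\epsilon2(\min g^\circ)\|x\|^2.$$

Thus $C_n(g)$ and its inverse are uniformly bounded.

*Step 2: the remainder.* Suppose that $s\in I_N$ and $s\pm M\subseteq I_N$. The product of the restrictions of $\mathsf T(g)$ and $\mathsf T(1/g)$ then has the same $s$-th row as the identity. So $\Pi_n(g)$ and the restriction of $\mathsf T(g)$ have the same $s$-th row.

Let $\mathsf P(f)$ be the periodic convolution matrix on $I_N$ with symbol $f$, and let $e$ be a basis polynomial. The matrices $C_n(g)-\mathsf P(g)$ and $h\mathsf T(e)h-\mathsf P(e)$ have $O(LN^{d-1})$ non-zero rows. Therefore

$$C_n(g)^{-1}h\mathsf T(e)h-\mathsf P(g)^{-1}\mathsf P(e)$$

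has rank $O(LN^{d-1})$. Its norm is bounded by Step 1. Moreover, the trace of $\mathsf P(g)^{-1}\mathsf P(e)$ is the sum of $e/g$ over the Fourier frequencies, which equals $n\int e/g+O(N^{d-1})$. Hence

$$\partial_e\log\det C_n(g)=n\int\frac eg+O(LN^{d-1}).\tag{24}$$

By (23) and (24), the gradient of $\Omega_n$ is $O(LN^{d-1})$. This is $o(\sqrt{nc_n})$ by (19), and (E) follows.

*Step 3: the likelihood ratio.* Let $g^*$ correspond to a nearest point. Put

$$g^{(s)}=(1+s)g^*-sg^\circ,\qquad F_n(s)=\log\det\big[(1+s)\Pi_n(g^*)-s\Pi_n(g^\circ)\big].$$

For some $s_0>0$, these symbols and matrices are uniformly positive for $s\in[-1,s_0]$. The argument of Step 2 gives

$$\frac{dF_n}{ds}=-2n\frac d{ds}A(g^{(s)})+O(N^{d-1})$$

uniformly on that interval. Gaussian integration gives

$$\log\mathbb E_*e^{snY_n}=-\tfrac12[F_n(s)-F_n(0)]+\tfrac s2[F_n(0)-F_n(-1)].$$

Thus $Y_n$ satisfies (E) near $0$, with the function

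$$s\mapsto A(g^{(s)})-(1+s)A(g^*)+sA(g^\circ).$$

Its first two derivatives at $0$ are $K_*$ and $v(\theta_*)$. The remaining assertions follow from Propositions 6 and 7 and Theorem 8. ∎

## D Proof of Proposition 11

*The optimal exponent.* Let $b$ be the causal polynomial of an underfitting parameter. Minimizing over its variance gives $K\ge\frac12\log\int|a/b|^2$. The function $a/b$ is analytic on the closed unit disc and equals $1$ at $0$, so

$$\int|a/b|^2=1+\int|a-b|^2/|b|^2.$$

On the circle, $|b|\le2^m$. Since $b$ omits lag 1 or lag 2, some coefficient of $a-b$ has modulus at least $\rho/2\ge1/4$. The bound on $K_*$ follows.

*A shift of the initial values.* Put $y=(1-\rho)^{-1/4}$ and

$$\alpha_0=\tfrac23(y+1/y),\qquad\alpha_1=\tfrac13(y+4/y).$$

Then $(2\alpha_0-\alpha_1)(2\alpha_1-\alpha_0)=2$, which is equivalent to

$$1+|\alpha_0-\alpha_1z|^2=2\alpha_0\alpha_1\,|1-z/2|^2\qquad(|z|=1).\tag{25}$$

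Define a geometrically decaying sequence by

$$\sum_{s\ge1}u_sz^{s-1}=\frac{\alpha_0-\alpha_1z}{a(z)}.$$

We have $u_1=\alpha_0$ and $u_2=\rho\alpha_0-1/y$. Let $\mathbb Q$ be the law of $(X_s+\sqrt n\,u_s)_{1\le s\le n}$.

For $s\ge3$, the sequence $u$ satisfies the homogeneous AR recursion. The shift therefore changes the first two values and leaves the later innovations unchanged. Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\mathbb P_0)$ is normal with mean $n\tau/2$ and variance $n\tau$, where $\tau$ is the squared norm of $(u_1,u_2)$ for the precision matrix of $(X_1,X_2)$.

With $\theta_1=\rho+\frac12$ and $\theta_2=-\rho/2$, this matrix has diagonal entries $1-\theta_2^2$ and off-diagonal entries $-\theta_1(1+\theta_2)$. Hence

$$\tau=\Big(1-\frac\rho2\Big)\Big[\Big(\rho+\frac12\Big)(u_1-u_2)^2+\frac{1-\rho}2\,(u_1^2+u_2^2)\Big].$$

Since $u_1$ and $u_2$ are $O(y)$, and $u_1-u_2=(1-\rho)\alpha_0+1/y=O(1/y)$, we obtain $\tau\le C\sqrt{1-\rho}$.

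*The selected model.* Fix $\rho$. Under $\mathbb Q$, the untapered sample covariance at lag $\ell$ equals

$$\mathbb E_0X_1X_{1+\ell}+\sum_{s\ge1}u_su_{s+\ell}+O_{\mathbb Q}(n^{-1/2}),$$

because the cross terms have variance $O(1/n)$. By (25), the limits are the Fourier coefficients of

$$\frac{1+|\alpha_0-\alpha_1z|^2}{|a(z)|^2}=\frac{2\alpha_0\alpha_1}{|1-\rho z|^2},$$

which is the spectrum of an AR(1) process.

Apply Theorem 1(i) and (iii) with this AR(1) parameter in the role of $\theta_0$, as Proposition 6(i) allows. The corresponding gauge of $T_n$ is $O_{\mathbb Q}(1/n)=o_{\mathbb Q}(t_n)$. Hence $\mathbb Q(\hat P_n=\{1\})\to1$.

The true support is $\{1,2\}$, so $\mathbb Q(M_n^-)\to1$. Changing measure gives

$$\mathbb P_0(M_n^-)\ge\exp\{-n\tau/2-O(\sqrt n)\}.\qquad∎$$
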